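# Sketching the Average versus Sending the Factors: Sharp Bias–Variance Limits of Low-Rank Over-the-Air Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank models can be averaged over the air in two ways. Devices can apply a common linear sketch, so that the server hears a function of the average alone. Alternatively, as in the FedRLR scheme of Xue and Lau, they can send randomly precoded factors. This gives an unbiased estimate, but the received signal depends on how the average is split among the devices. We ask what it costs to remove this dependence, and determine the answer up to absolute constants. Suppose that $K$ devices hold $N\times N$ matrices of rank at most $R$ and nuclear norm at most one. With $m$ channel uses and bias at most $b$, the least mean squared error of a scheme that reveals only the average is

$$\Theta\Big(\frac{N^2}{m^2}\min\{KR,\ b^{-2},\ \sqrt m\}\Big),$$

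whenever the minimum exceeds a constant multiple of $\max\{1,m/N\}$. With many devices, unbiased aggregation at constant error therefore takes $\Theta(N^{4/3})$ channel uses, whereas precoded factors need only $O(N)$. The converse rests on a sharp bound for the energy of a random low-rank matrix that any linear measurements can recover. We also combine the two approaches into an unbiased scheme whose dimension-free mean squared error vanishes to fourth order in the disagreement among devices.

## I. Introduction

Uplink communication limits the size of the models that federated learning (FL) can train over wireless networks. Low-rank compression shortens the message of each device, and over-the-air (OTA) aggregation lets all devices transmit at once [1], [2]. The two techniques are hard to combine, because the channel adds signals while a low-rank matrix is a product of factors.

One solution is to transmit a linear sketch of the product. Examples include random projections [2] and the two-sided sketch of [3], [4], recently applied to federated low-rank adaptation in [5]. The server then receives a sketch of the average and learns nothing else. However, the usual low-rank reconstruction is biased. Xue and Lau [1] proposed a different solution. Each device multiplies both of its factors by the same random sign matrix, so that the cross terms have mean zero. The same identity underlies the rank-one trick of [6]. The resulting estimate is unbiased and its variance does not grow with the dimension, but the received signal is no longer a function of the average. This raises our question: *can a server that hears only the average obtain an equally good unbiased estimate?*

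To our knowledge, earlier work does not address this question. Optimal unbiased low-rank approximation [7], [8] needs the singular vectors of the matrix, and no device knows those of the average. Lower bounds for general linear measurements concern accurate recovery [3], [9] or norm estimation [10]. They do not detect a price for unbiasedness, since a biased sketch already matches the error of precoded factors. Wang et al. [11] count the normal directions that a linear aggregator can observe, but this count gives no variance bound for randomized schemes. On the algorithmic side, the standard way to remove bias is to add an unbiased estimate of the residual [12], [13]. Here that gives error $O(N^3/m^2)$, which we show to be suboptimal.

In this work, we answer the question in the negative and find the exact order of the loss. The contributions are as follows.

- **Sharp Converse for All Mean-Only Schemes:** We show that $m$ arbitrary linear measurements recover at most a fraction $O(m/N^2+m^2/(Nr)^2)$ of the energy of a random rank-$r$ matrix. This yields a bias–variance lower bound for every decoder. At the bandwidth of FedRLR, hearing only the average multiplies the unbiased error by $\Theta(\min\{K,\sqrt{N/R}\})$.
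- **Order-Optimal Multilevel Sketch:** We match the converse with no logarithmic loss. The scheme uses the telescoping idea of multilevel Monte Carlo [14], [15], applied to device-side compressors in [16]. Our addition is to evaluate sketches of growing rank on submatrices of shrinking size.
- **Unbiased Aggregation That Is Exact at Consensus:** The precoded estimate of [1] stays noisy even when all devices agree. Using it only on an estimated normal space removes this noise with $O(RN)$ channel uses and no reference model.

Section II describes the system and Section III poses the problem. Section IV gives the schemes, Section V analyzes them, and Section VI compares them with baselines. Section VII concludes.

*Notations:* $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms, and $\dagger$ is the pseudoinverse. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\tau_r(A)=\sum_{i>r}\sigma_i(A)^2$. The set of real $N\times N$ matrices of rank at most $R$ is $\mathcal M_{\le R}$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The symbols $c,C,c_i,C_i$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

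## II. System Model

### A. Federated Aggregation Model

We consider one aggregation round with $K\ge2$ devices. Device $k$ holds $\Theta_k\in\mathcal M_{\le R}$, and the server estimates

$$A=\frac1K\sum_{k=1}^K\Theta_k .$$

The estimate may have any rank. To fix the scale of the error, we call the inputs *admissible* if $\|\Theta_k\|_*\le1$ for all $k$. Then $\|A\|_*\le1$ and $\operatorname{rank}A\le KR$.

### B. Communication Model

All parties share a random seed $\omega$ that is independent of the inputs. Device $k$ transmits $s_k\in\mathbb R^m$, drawn from a law that depends measurably on $(\omega,\Theta_k)$. Given $\omega$, the signals are independent, and each has a finite moment generating function near the origin. This covers deterministic, bounded and Gaussian signals. The server receives

$$y=\sum_{k=1}^K s_k$$

and outputs $\hat A=\psi(\omega,y)$ for a measurable decoder $\psi$.

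Our schemes are analyzed on this noiseless channel. The converse also holds with Gaussian receiver noise, which can be absorbed into $s_1$.

### C. Factorized Transmission with Random Precoding

Write $\Theta_k=\tilde U_k\tilde V_k^T$, where $\tilde U_k=U_k\Sigma_k^{1/2}$ and $\tilde V_k=V_k\Sigma_k^{1/2}$ are $N\times R$ factors from the SVD. In the random linear coding (RLC) scheme of [1], device $k$ sends $\tilde U_kF_k$ and $\tilde V_kF_k$. The matrices $F_k\in\mathbb R^{R\times d}$ have independent uniform entries $\pm d^{-1/2}$, and [1] takes $d=R$.

Let $\bar U=K^{-1/2}[\tilde U_1,\dots,\tilde U_K]$, define $\bar V$ likewise, and stack the $F_k$ into $F$. Then $A=\bar U\bar V^T$, and $2dN$ channel uses deliver the unbiased estimate

$$\hat A_{\rm RLC}=\bar UFF^T\bar V^T .$$

For matrices $G,H$ with columns $g_i,h_i$, expanding in the signs gives

$$\mathbb E\|G(FF^T-I)H^T\|_F^2=\frac1d\Big(\|G\|_F^2\|H\|_F^2+\|GH^T\|_F^2-2\sum_i\|g_i\|^2\|h_i\|^2\Big)\le\frac2d\|G\|_F^2\|H\|_F^2. \tag{1}$$

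Since $\|\bar U\|_F^2=\|\bar V\|_F^2=\frac1K\sum_k\|\Theta_k\|_*$, the mean squared error (MSE) is at most $2/d$ on admissible inputs. If every device holds the same $\Theta$, the identity in (1) shows that the MSE is still at least $\|\Theta\|_*^2/d$.

## III. Problem Formulation

Under RLC, the inputs $(\Theta,-\Theta,0,\dots,0)$ and $(0,\dots,0)$ produce different received signals, although their averages agree. The following definition excludes this behavior.

**Definition 1 (Mean-Only Scheme).** A scheme is *mean-only* if, for every $\omega$, any two inputs in $\mathcal M_{\le R}^K$ with the same average give the same conditional law of $y$.

For a bias tolerance $b\ge0$, we study

$$\mathscr P:\qquad \mathcal E(m,b)=\inf\ \sup_{\text{admissible inputs}}\mathbb E\|\hat A-A\|_F^2 .$$

The infimum is over mean-only schemes with $m$ channel uses that satisfy $\|\mathbb E\hat A-A\|_F\le b$ on all admissible inputs.

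Definition 1 allows nonlinear, device-dependent and privately randomized encoders. The next proposition, similar in spirit to the streaming reduction of [17], shows that these freedoms add nothing.

**Proposition 1 (Mean-Only Schemes Are Linear Sketches).** *For a mean-only scheme and every $\omega$, there is a linear map $\mathcal S_\omega:\mathbb R^{N\times N}\to\mathbb R^m$ such that $y$ has the law of $\mathcal S_\omega(A)+w$, where the law of $w$ does not depend on the inputs.*

*Proof.* Fix $\omega$, $\xi\in\mathbb R^m$ and $p\ge1$. Let $g_k(\Theta)$ be the $p$-th cumulant of $\langle\xi,s_k\rangle$ at input $\Theta$, minus its value at input $0$. Cumulants add, so $\sum_kg_k(\Theta_k)$ depends only on $\sum_k\Theta_k$.

Inputs with one nonzero entry show that all $g_k$ equal one function $g$. Inputs with two show that $g(\Theta+\Theta')=g(\Theta)+g(\Theta')$ whenever all three matrices lie in $\mathcal M_{\le R}$. Thus $(u,v)\mapsto g(uv^T)$ is measurable and additive in each argument, hence bilinear. Removing rank-one terms one at a time shows that $g$ is the restriction of a linear functional $\ell_p$.

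Suppose that $\ell_p\neq0$ for some $p\ge2$. Take the least such $p$ and a rank-one $\Theta$ with $\ell_p(\Theta)\ne0$. Let $M_j(t)$ be the $j$-th central moment of $\langle\xi,s_1\rangle$ at input $t\Theta$. By minimality,

$$M_p(t)=M_p(0)+t\,\ell_p(\Theta).$$

If $p$ is even, this is negative for some $t$, which is impossible. If $p$ is odd, $M_{p+1}(t)$ is affine in $t$, because it is the cumulant of order $p+1$ plus a polynomial in those of orders $2,\dots,p-1$. This contradicts $|M_p(t)|^{(p+1)/p}\le M_{p+1}(t)$ for large $t$.

Hence only the mean of $\langle\xi,y\rangle$ depends on the inputs, and it is affine in $A$. By the moment assumption, the cumulants determine the law of $\langle\xi,y\rangle$. The Cramér–Wold theorem completes the proof. ∎

**Remark 1 (Scope).** Definition 1 applies to inputs of every norm, and the proof uses this. Masks that cancel in the sum, as in secure aggregation, leave $y$ unchanged and do not affect our results. Scheduling a subset of the devices is not mean-only and is not covered by the converse.

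## IV. Multilevel Sketching with OTA Aggregation

### A. Two-Sided Sketch on a Window

Let $4r+3\le N$, and draw independent Gaussian matrices $\Omega\in\mathbb R^{N\times(2r+1)}$ and $\Psi\in\mathbb R^{N\times(4r+3)}$. Let the columns of $L$ be an orthonormal basis of the range of $A\Omega$, and put

$$P=L(\Psi^TL)^\dagger\Psi^T=A\Omega(\Psi^TA\Omega)^\dagger\Psi^T. \tag{2}$$

The two forms agree almost surely, because $\Psi^TL$ has full column rank and $L^TA\Omega$ has full row rank. Tropp et al. [4, Theorem 4.3 and (4.6)] prove that

$$\mathbb E\|A-PA\|_F^2\le4\tau_r(A). \tag{3}$$

If $\operatorname{rank}A\le2r+1$, then $PA=A$ almost surely.

For $\|A\|_*\le1$ and $t=\sum_{i>r}\sigma_i(A)$, we have $\tau_r(A)\le t\sigma_r(A)\le t(1-t)/r\le 1/(4r)$. Therefore

$$\mathbb E\|A-PA\|_F^2\le1/r. \tag{4}$$

Computing all of $PA$ costs order $rN$ channel uses, but a *window* $I\times I'$ with $|I|=|I'|=a$ is cheaper. By (2), it requires only the core $\Psi^TA\Omega$, the rows $I$ of $A\Omega$, and the columns $I'$ of $\Psi^TA$. The core has at most $21r^2$ entries, and the rest has at most $10ra$.

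### B. Telescoping over Shrinking Windows

With the convention $0^{-2}=\infty$, define

$$\rho_0=\min\{KR,b^{-2}\},\qquad \rho=\min\{\rho_0,\sqrt m\},\qquad \mu=m/256 .$$

We work in the regime

$$\rho\ge C_0\max\{1,m/N\}, \tag{5}$$

where $C_0\ge16$ is fixed in Appendix C. This implies $\mu\ge1$ and $\sqrt m\le N$. The top rank $r=2^J$ and the last level $J^*$ are chosen as follows.

- **Case 1 ($2\rho_0\le\sqrt\mu$):** $r$ is the least power of two with $r\ge\rho_0$, and $J^*=J$.
- **Case 2 ($2\rho_0>\sqrt\mu$):** $r$ is the greatest power of two with $r\le\sqrt\mu$, and $J^*=J+1$.

In both cases $r\le\sqrt\mu\le N/16$ and $r\le2\rho$.

For $0\le j\le J$, let $A_j$ be the approximation $PA$ with rank parameter $r_j=2^j$ and test matrices $\Omega_j,\Psi_j$. Put $A_{-1}=0$ and $A_{J+1}=A$. The window sizes are $a_j=\min\{N,\lceil\tilde a_j\rceil\}$, where

$$\tilde a_j=\mu\,r^{-1/4}r_j^{-3/4}\quad(0\le j\le J),\qquad \tilde a_{J+1}=\sqrt\mu .$$

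Draw uniform subsets $I_j,I_j'$ of size $a_j$, independently of each other and of the test matrices. Let $\Pi_j$ set all entries outside $I_j\times I_j'$ to zero. The estimate is

$$\hat A_{\rm ML}=\sum_{j=0}^{J^*}\frac{N^2}{a_j^2}\,\Pi_j(A_j-A_{j-1}). \tag{6}$$

### C. Overall Implementation

**Algorithm 1 (Multilevel Window Sketch).** The seed contains all test matrices and windows.

*Each device $k$ sends $1/K$ times the following:*

1. The cores $\Psi_j^T\Theta_k\Omega_j$ for $0\le j\le J$.
2. The rows $I_j$ of $\Theta_k\Omega_i$ and the columns $I_j'$ of $\Psi_i^T\Theta_k$, for $0\le j\le J^*$ and $i\in\{j-1,j\}\cap\{0,\dots,J\}$.
3. In Case 2, the entries of $\Theta_k$ in $I_{J+1}\times I'_{J+1}$.

*The server* evaluates the windows by (2) and returns (6).

All devices apply the same linear map, so the scheme is mean-only. Since $\tilde a_j\ge1$, we have $a_j\le2\tilde a_j$, which gives the costs in Table I.

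**Table I. Channel Uses of Algorithm 1**

| Part | Upper bound |
|---|---|
| Cores | $\sum_j21r_j^2\le28\mu$ |
| Windows $0,\dots,J$ | $\sum_j15r_ja_j\le30\mu\sum_{i\ge0}2^{-i/4}\le189\mu$ |
| Window $J+1$ | $a_{J+1}^2+10ra_{J+1}\le24\mu$ |
| Total | $241\mu\le m$ |

### D. Combination with Factorized Transmission

If the scheme need not be mean-only, the two approaches can be combined. Assume $4R+3\le N$. The devices send independent two-sided sketches of $A$ and of $A^T$ with rank parameter $R$, together with the RLC signals for $d=R$. This takes $(14R+8)N$ channel uses in one round.

Let $P_1$ and $P_2$ be the matrices (2) for $A$ and $A^T$. The server knows $P_1$, $P_2$, $P_1A$ and $AP_2^T$, and outputs

$$\hat A_{\rm H}=P_1A+AP_2^T-P_1AP_2^T+(I-P_1)\hat A_{\rm RLC}(I-P_2)^T. \tag{7}$$

The first three terms are an oblique version of the tangent projection used in [1], [11]. The last term estimates the remaining normal component.

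## V. Error Analysis

We first bound the error of Algorithm 1, and then show that no mean-only scheme improves its order.

**Lemma 1 (Achievability).** *Under (5), on admissible inputs, Algorithm 1 has bias at most $b$ and MSE at most $CN^2\rho/m^2$.*

*Proof.* See Appendix A. ∎

The following inequality is the main step of the converse.

**Lemma 2 (Energy Recoverable by Linear Measurements).** *Let $U,V\in\mathbb R^{N\times r}$ be independent Gaussian matrices and let $X=UV^T$. For all $N,r,m\ge1$ and every linear map $\mathcal S:\mathbb R^{N\times N}\to\mathbb R^m$,*

$$\mathbb E\big\|\mathbb E[X\mid\mathcal S(X)]\big\|_F^2\le C_1\Big(mr+\frac{m^2}{r}\Big). \tag{8}$$

*Proof.* See Appendix B. ∎

**Remark 2.** Both terms are attained. Reading $m\le N^2$ entries recovers energy at least $mr$. If $a=\lfloor m/(2r)\rfloor$ lies between $r$ and $N$, then $r$ rows and $r$ columns of an $a\times a$ block determine that block almost surely, and its energy is $a^2r\asymp m^2/r$.

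The total energy is $N^2r$. With $m=\theta Nr\ge r^2$ measurements, the recoverable fraction is therefore $O(\theta^2)$. The same number of real values, spent on matching columns of $U$ and $V$, recovers a fraction of order $\theta$. This difference is the source of the gap between sketches and factors.

**Lemma 3 (Converse).** *Under (5), $\mathcal E(m,b)\ge cN^2\rho/m^2$.*

*Proof.* See Appendix C. ∎

Lemmas 1 and 3 together give the main result.

**Theorem 1 (Bias–Variance Limit of Mean-Only Aggregation).** *If $\min\{KR,b^{-2},\sqrt m\}\ge C_0\max\{1,m/N\}$, then*

$$\mathcal E(m,b)\asymp\frac{N^2}{m^2}\min\{KR,\ b^{-2},\ \sqrt m\}.$$

**Remark 3 (Consequences).**

1. At the bandwidth $m=2RN$ of [1], if $\min\{K,\sqrt{N/R}\}\ge2C_0$, then
$$\mathcal E(2RN,0)\asymp\frac1R\min\{K,\sqrt{N/R}\}.$$
The worst-case MSE of RLC lies between $1/R$ and $2/R$.
2. Let $KR\ge N$ and $C/N\le\varepsilon\le1$, with $C$ large enough. Unbiased mean-only aggregation with MSE $\varepsilon$ takes $\Theta(N^{4/3}\varepsilon^{-2/3})$ channel uses. RLC needs at most $2N\lceil2/\varepsilon\rceil$.
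3. When $b^{-2}$ attains the minimum, $b^2\,\mathcal E(m,b)\asymp(N/m)^2$. In this range, any reduction of the squared bias raises the MSE by the same factor, up to constants.

For the combined scheme, we measure disagreement by the consensus penalty of [1],

$$\Delta=\min_{\Theta_0\in\mathcal M_{\le R}}\frac1K\sum_{k=1}^K\|\Theta_k-\Theta_0\|_F^2 ,$$

and write $\sigma=\min_k\sigma_R(\Theta_k)$.

**Theorem 2 (Unbiased Aggregation That Is Exact at Consensus).** *Let $4R+3\le N$. On admissible inputs, $\mathbb E\hat A_{\rm H}=A$ and*

$$\mathbb E\|\hat A_{\rm H}-A\|_F^2\le\min\Big\{\frac8R,\ 32\Delta,\ \frac{128\,\Delta^2}{R\sigma^2}\Big\},$$

*where the last term is omitted if $\sigma=0$.*

*Proof.* See Appendix D. ∎

## VI. Comparison with Baselines

The comparison is analytical, and the constants of Algorithm 1 have not been optimized. We take $KR\ge N$ and $CN\le m\le cN^2$.

- **Baseline 1 (Entry sampling):** The devices send $m$ common random entries, which the server rescales.
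- **Baseline 2 (Two-sided sketch [3], [4]):** The server returns $PA$ with rank parameter $r\asymp m/N$, so (4) applies.
- **Baseline 3 (Residual correction, following [12], [13]):** Half of the channel uses run Baseline 2, and the other half apply Baseline 1 to its residual.

**Table II. Worst-Case Error with $m$ Channel Uses**

| Method | Mean-only | Unbiased | MSE |
|---|---|---|---|
| Baseline 1 | Yes | Yes | $O(N^2/m)$ |
| Baseline 2 | Yes | No | $O(N/m)$ |
| Baseline 3 | Yes | Yes | $O(N^3/m^2)$ |
| Algorithm 1, $b=0$ | Yes | Yes | $\Theta(N^2/m^{3/2})$, optimal |
| RLC [1] | No | Yes | $\Theta(N/m)$ |

Algorithm 1 improves the bound of Baseline 3 by the factor $N/\sqrt m$. A further factor $N/\sqrt m$ separates it from RLC, and Theorem 1 shows that this second factor cannot be removed.

## VII. Conclusion

We determined the bias–variance trade-off of one-round low-rank aggregation when the server hears only the average. The dependence of precoded factors on the individual models is necessary for their performance: without it, unbiased aggregation at constant error needs $\Theta(N^{4/3})$ channel uses instead of $O(N)$. When that dependence is acceptable, a sketch and the precoded factors together give an unbiased estimate that is exact at consensus. The optimal rates for several adaptive rounds, and for power-limited noisy channels, are not determined here.

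## Appendix A: Proof of Lemma 1

Put $D_j=A_j-A_{j-1}$. By (4) and $\|A\|_F\le1$,

$$\mathbb E\|D_j\|_F^2\le6/r_j\quad(0\le j\le J),\qquad \mathbb E\|D_{J+1}\|_F^2\le1/r .$$

Condition on the test matrices. Each entry lies in window $j$ with probability $a_j^2/N^2$. The terms of (6) are therefore independent, with means $D_j$ and total variances $(N^2/a_j^2-1)\|D_j\|_F^2$. Moreover $N^2/a_j^2-1\le N^2/\tilde a_j^2$, since either $a_j=N$ or $a_j\ge\tilde a_j$. The conditional mean of (6) telescopes to $A_{J^*}$, so

$$\mathbb E\|\hat A_{\rm ML}-A\|_F^2\le\mathbb E\|A_{J^*}-A\|_F^2+\sum_{j=0}^{J^*}\frac{N^2}{\tilde a_j^2}\,\mathbb E\|D_j\|_F^2 . \tag{9}$$

The levels $j\le J$ contribute at most

$$\frac{6N^2}{\mu^2}\sum_{j=0}^J\sqrt{r\,r_j}\le\frac{21N^2r}{\mu^2}.$$

In Case 2, $A_{J^*}=A$, so the estimate is unbiased. Since $r^2>\mu/4$, the last level contributes at most $N^2/(\mu r)\le4N^2r/\mu^2$.

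In Case 1, either $r\ge KR$ and $A_J=A$ almost surely, or $r\ge b^{-2}$ and (4) bounds the bias by $r^{-1/2}\le b$. The first term of (9) is at most $1/r\le1/\rho\le N^2\rho/m^2$, by (5).

In both cases, $r\le2\rho$ and $\mu=m/256$ give the claim. ∎

## Appendix B: Proof of Lemma 2

Fixing one factor gives a linear Gaussian model for the other, as in the minimax argument of [9]. We do this for both factors and show that the two observed parts are poorly aligned.

**Step 1 (Observed parts of the factors).** The coordinates of $y=\mathcal S(X)$ have the form

$$\langle T_i,UV^T\rangle=\langle T_iV,U\rangle=\langle T_i^TU,V\rangle,\qquad i=1,\dots,m .$$

Let $U_0$ be the orthogonal projection of $U$ onto $\operatorname{span}\{T_iV\}\subset\mathbb R^{N\times r}$, and let $V_0$ be that of $V$ onto $\operatorname{span}\{T_i^TU\}$. Put $U_1=U-U_0$ and $V_1=V-V_0$.

Given $V$, the vector $y$ and the matrix $U_0$ determine each other. Hence, given $(V,y)$, the matrix $U_1$ is a centered normal vector whose covariance is an orthogonal projector. The same holds for $V_1$ given $(U,y)$. Both spans have dimension at most $m$, so

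$$\mathbb E[\|U_0\|_F^2\mid V]\le m,\qquad \mathbb E[\|V_0\|_F^2\mid U]\le m .$$

Let $H=\mathbb E[X\mid y]$ and $h^2=\mathbb E\|H\|_F^2$. Conditioning on $(V,y)$ gives

$$h^2=\mathbb E\langle H,UV^T\rangle=\mathbb E\langle H,U_0V^T\rangle=\mathbb E\langle H,U_0V_0^T\rangle+\mathbb E\langle HV_1,U_0\rangle .$$

Given $(U,y)$, the matrix $H$ is fixed and each column of $V_1$ has second-moment matrix at most $I$. Thus $\mathbb E\|HV_1\|_F^2\le rh^2$. By Cauchy–Schwarz,

$$h\le\big(\mathbb E\|U_0V_0^T\|_F^2\big)^{1/2}+\sqrt{mr}. \tag{10}$$

**Step 2 (Comparison with independent matrices).** Define the $r\times r$ matrices

$$B=\mathbb E[U_0^TU_0\mid V]+rI,\qquad B'=\mathbb E[V_0^TV_0\mid U]+rI .$$

Both have trace at most $m+r^2$. They are independent, since $B$ is a function of $V$ and $B'$ is a function of $U$. With $\alpha=\|U_0B^{-1/2}\|_2$ and $\alpha'=\|V_0B'^{-1/2}\|_2$,

$$\|U_0V_0^T\|_F^2\le\alpha^2\alpha'^2\|B^{1/2}B'^{1/2}\|_F^2=\alpha^2\alpha'^2\operatorname{tr}(BB'). \tag{11}$$

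Fix $V$ and a unit vector $x\in\mathbb R^r$. As a function of $U$, the quantity $\|U_0B^{-1/2}x\|$ has second moment at most one. It is $r^{-1/2}$-Lipschitz because $B\succeq rI$. By Gaussian concentration [18], it exceeds $1+t$ with probability at most $e^{-rt^2/2}$.

The unit sphere has a $1/2$-net with at most $5^r$ points, and $\alpha$ is at most twice the maximum over this net. For $t\ge2$,

$$\mathbb P(\alpha>2+2t)\le\big(5e^{-t^2/2}\big)^r\le5e^{-t^2/2}.$$

Hence $\mathbb E\alpha^8\le C$, and likewise $\mathbb E\alpha'^8\le C$.

**Step 3 (Rotation of the factors).** Let $O$ be an $r\times r$ orthogonal matrix. Replacing $(U,V)$ by $(UO,VO)$ preserves their law and replaces $U_0$ by $U_0O$. Therefore $B(VO)=O^TB(V)O$, and the law of $B$ is invariant under orthogonal conjugation.

By independence, $\operatorname{tr}(BB')$ has the same law as

$$\operatorname{tr}(O^TBOB')=\sum_{i,j}\lambda_i\lambda_j'\,(e_i^TOe_j')^2 .$$

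Here $O$ is an independent Haar orthogonal matrix, and $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$ are the eigenpairs of $B$ and $B'$. Each $e_i^TOe_j'$ has fourth moment $3/(r(r+2))$ over $O$. Minkowski's inequality gives

$$\big(\mathbb E[\operatorname{tr}(BB')^2]\big)^{1/2}\le\sqrt3\,(m+r^2)^2/r .$$

Apply Hölder's inequality with exponents $4,4,2$ to (11) and substitute into (10). We obtain

$$h^2\le2mr+C(m+r^2)^2/r .$$

This proves (8) for $r\le4\sqrt m$.

**Step 4 (Larger ranks).** For $r>4\sqrt m$, split the columns into blocks of sizes $r_i\in[\sqrt m,4\sqrt m]$. Then $X=\sum_iX_i$ with independent centered terms, and $y$ is a function of the vectors $\mathcal S(X_i)$. By Jensen's inequality and Step 3,

$$h^2\le\sum_i\mathbb E\big\|\mathbb E[X_i\mid\mathcal S(X_i)]\big\|_F^2\le C\sum_imr_i=Cmr .\qquad∎$$

## Appendix C: Proof of Lemma 3

Fix a mean-only scheme with bias at most $b$ and worst-case MSE $\mathcal R<\infty$. Let

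$$c_1=\frac1{8\cdot72^2},\qquad r=\lfloor c_1\rho\rfloor .$$

If $C_0\ge2/c_1$, then $r\ge c_1\rho/2\ge1$. We also have $r\le KR$, $r\le\sqrt m\le N$ and $b^2\le c_1/r$.

**Step 1 (Hard inputs).** Draw $X=UV^T$ as in Lemma 2, and let

$$A=\gamma X,\qquad \gamma=\frac1{72Nr},\qquad \mathcal G=\{\|U\|_2\le6\sqrt N,\ \|V\|_2\le6\sqrt N\}.$$

The bound $\mathbb P(\|U\|_2>\sqrt N+\sqrt r+t)\le e^{-t^2/2}$ [18] gives $\mathbb P(\mathcal G^c)\le2e^{-8N}$. On $\mathcal G$, we have $\|A\|_2\le1/(2r)$ and $\|X\|_F^2\le\Lambda:=1296N^2r$.

On $\mathcal G$, the matrix $A$ is the average of admissible inputs. To see this, write $A=\sum_{i\le r}\sigma_iu_iv_i^T$ and let $q=\lfloor KR/r\rfloor\ge KR/(2r)$. Take $q$ copies of each matrix $(K\sigma_i/q)u_iv_i^T$. There are at most $KR$ copies, each of nuclear norm at most $1/R$, and they sum to $KA$. Give each device the sum of at most $R$ of them.

Each entry of $X$ has fourth moment $3r(r+2)\le9r^2$, so $(\mathbb E\|X\|_F^4)^{1/2}\le3N^2r$. Using $r\le N$,

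$$\mathbb E[\|X\|_F^2\mathbf 1_{\mathcal G^c}]\le3\sqrt2N^3e^{-4N}\le\tfrac14,\qquad \Lambda\,\mathbb P(\mathcal G^c)\le2592N^3e^{-8N}\le1. \tag{12}$$

By Proposition 1, we may represent the output on these inputs as $\hat A=\psi(\omega,\mathcal S_\omega(A)+w)$, with $(\omega,w)$ independent of $(U,V)$.

**Step 2 (Small bias forces correlation).** Let $\nu^2=\mathbb E[\|A\|_F^2\mathbf 1_{\mathcal G}]$. By (12), $\nu^2\ge\gamma^2N^2r/2=4c_1/r$, so $b\le\nu/2$. Applying the bias constraint for each $(U,V)\in\mathcal G$ gives

$$\mathbb E[\langle\hat A,A\rangle\mathbf 1_{\mathcal G}]\ge\nu^2-b\nu\ge2c_1/r. \tag{13}$$

**Step 3 (Correlation forces a large output).** Let $\mathcal F$ be the $\sigma$-field generated by $\omega$, $w$ and $\mathcal S_\omega(X)$. Then $\hat A$ is $\mathcal F$-measurable. Lemma 2, applied given $(\omega,w)$, and $r^2\le m$ yield

$$\mathbb E\|\mathbb E[X\mid\mathcal F]\|_F^2\le2C_1m^2/r .$$

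Put $\pi=\mathbb P(\mathcal G\mid\mathcal F)$ and $Z=\mathbb E[X\mathbf 1_{\mathcal G}\mid\mathcal F]$, with the convention $0/0=0$. Where $\pi\ge1/2$,

$$\|Z\|_F^2/\pi\le4\|\mathbb E[X\mid\mathcal F]\|_F^2+4\,\mathbb E[\|X\|_F^2\mathbf 1_{\mathcal G^c}\mid\mathcal F].$$

Where $\pi<1/2$, we have $\|Z\|_F^2/\pi\le\Lambda\pi\le\Lambda(1-\pi)$. By (12),

$$\mathbb E[\|Z\|_F^2/\pi]\le8C_1m^2/r+2\le C_2m^2/r .$$

Cauchy–Schwarz with weight $\pi$ now gives

$$\mathbb E[\langle\hat A,A\rangle\mathbf 1_{\mathcal G}]=\gamma\,\mathbb E\langle\hat A,Z\rangle\le\gamma\big(\mathbb E[\|\hat A\|_F^2\mathbf 1_{\mathcal G}]\big)^{1/2}\big(C_2m^2/r\big)^{1/2}.$$

Combining this with (13), we get $\mathbb E[\|\hat A\|_F^2\mathbf 1_{\mathcal G}]\ge c_2N^2r/m^2$. Since $\|A\|_F^2\le1/(4r)$ on $\mathcal G$,

$$\mathcal R\ge\mathbb E[\|\hat A-A\|_F^2\mathbf 1_{\mathcal G}]\ge\frac{c_2N^2r}{2m^2}-\frac1{4r}.$$

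Finally, (5) gives $r\ge c_1C_0m/(2N)$, and $c_2$ does not depend on $C_0$. For a large enough absolute constant $C_0$, the last term is at most half of the preceding one. Thus $\mathcal R\ge c_1c_2N^2\rho/(8m^2)$. ∎

## Appendix D: Proof of Theorem 2

By (7),

$$\hat A_{\rm H}-A=(I-P_1)\bar U\,(FF^T-I)\,\bar V^T(I-P_2)^T .$$

The matrices $P_1$, $P_2$ and $F$ are independent. The error therefore has conditional mean zero given $P_1,P_2$, and (1) gives

$$\mathbb E\|\hat A_{\rm H}-A\|_F^2\le\frac2R\;\mathbb E\|(I-P_1)\bar U\|_F^2\;\mathbb E\|(I-P_2)\bar V\|_F^2. \tag{14}$$

We bound the first expectation, and the second is symmetric. Let $\Omega,\Psi,L$ be the matrices defining $P_1$ in (2), and condition on $\Omega$. Let $L$ have $\ell\le2R+1$ columns, and complete it to an orthogonal matrix $[L,L_\perp]$. Then

$$(I-P_1)\bar U=\big(L_\perp-L(\Psi^TL)^\dagger\Psi^TL_\perp\big)L_\perp^T\bar U .$$

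The matrices $\Psi^TL$ and $\Psi^TL_\perp$ are independent and Gaussian. The inverse Wishart mean gives $\mathbb E\|(\Psi^TL)^\dagger\|_F^2=\ell/(4R+2-\ell)\le1$. Hence

$$\mathbb E_\Psi\|(I-P_1)\bar U\|_F^2\le2\|L_\perp^T\bar U\|_F^2=\frac2K\sum_k\|L_\perp^T\tilde U_k\|_F^2. \tag{15}$$

Fix $k$, write $\Theta_k=\sum_{i\le R}\sigma_iu_iv_i^T$, and put $t_i=\|L_\perp^Tu_i\|\le1$. With $\eta_k^2=\|L_\perp^T\Theta_k\|_F^2=\sum_i\sigma_i^2t_i^2$,

$$\|L_\perp^T\tilde U_k\|_F^2=\sum_i\sigma_it_i^2\le\min\{1,\ \sqrt R\,\eta_k,\ \eta_k^2/\sigma\}. \tag{16}$$

Let $\delta^2=\frac1K\sum_k\|\Theta_k-A\|_F^2$, so that $\Delta=\delta^2+\tau_R(A)$. Since $\sum_k(\Theta_k-A)=0$ and $L_\perp^TP_1=0$,

$$\frac1K\sum_k\eta_k^2\le\|L_\perp^TA\|_F^2+\delta^2\le\|A-P_1A\|_F^2+\delta^2 .$$

By (3), the expectation of the right side is at most $4\Delta$. Combining (15), (16) and Jensen's inequality gives

$$\mathbb E\|(I-P_1)\bar U\|_F^2\le2\min\{1,\ 2\sqrt{R\Delta},\ 4\Delta/\sigma\}.$$

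Substituting into (14) proves the MSE bound. In particular the error is integrable, so its mean is zero. ∎
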